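# Worst-Case Excitation Loss and Integration Window Design for Second-Order Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the excitation lost by integrating the dynamics of a second-order system twice is quantified in terms of the number $d$ of basis functions and the number $K$ of pairs of integration windows. The loss is measured by comparing the Gramian of the integrated regressor with that of the complete position record. For each fixed $K$, the fraction retained by the best windows, in the worst case over finitely exciting regressors, is of order exactly $d^{-4/(2K-1)}$. The order is $d^{-4/K}$ if the two windows of each pair must be equal. The optimal order is attained, with any prescribed probability below one, by explicit windows with Fibonacci ratios and one random scale drawn independently of the trajectory. On the order of $\log d$ pairs are necessary and sufficient to retain a fraction independent of $d$. For fixed $K$, matching bounds on the estimation error under bounded noise are also obtained for history stacks that are selected offline and whose entries share no measurement instants.

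## I. Introduction

Concurrent learning achieves parameter convergence without persistent excitation by reusing a stack of recorded data (see, e.g., [2], [3]). Numerical differentiation of the state can be avoided by integrating the dynamics over a sliding window [4]. For second-order systems with position measurements, Kamalapurkar [1] integrates twice, over windows of lengths $\tau_1$ and $\tau_2$, and evaluates the integrals along the trajectory of a velocity observer. Related observers for other classes of systems are developed in [5] and [6].

The rank conditions in [1], [4], and [6] are imposed after integration; however, integration can destroy excitation. A window of length $\tau$ annihilates every zero-mean $\tau$-periodic signal, and short windows nearly annihilate slow signals. The influence of $\tau_1$ and $\tau_2$ is left for future work in [1]. In weak-form identification, test functions of several widths are combined in [7], and a rule for selecting one width is developed in [8]; however, that rule is based on quadrature error and its optimality is stated as a conjecture.

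The closest mathematical results concern boxcar deconvolution. Combining several widths to remove common zeros is studied in [9], and convergence rates for badly approximable widths are derived in [10]–[12]. Those rates concern signals with a known period, whose frequencies are therefore known in advance. The regressor of a nonlinear system has no such structure, and for such regressors no fixed set of widths admits a positive guarantee (Remark 2).

In this paper, the following question, which does not appear to have been posed before, is answered: *if the stack may draw on $K$ pairs of windows instead of one, what fraction of the excitation of an arbitrary $d$-dimensional regressor can be retained?* For fixed $K$, the worst-case fraction is of order $d^{-4/(2K-1)}$. Thus, the best single pair guarantees $d^{-4}$, two pairs guarantee $d^{-4/3}$, and three pairs guarantee $d^{-4/5}$. The design requires finite excitation and a random scale that is independent of the regressor. It requires no smoothness, bandwidth, or periodicity assumption.

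Several known ideas are used. The arithmetic property behind the design is that of the Fibonacci lattices of numerical integration [13]. The logarithmic threshold is an analogue of the Alon–Roichman theorem [14], and its sufficiency is proved by matrix concentration, as in [15]. Data are selected using the barrier method of [17]. The main new ingredients are the arrangement of the windows and a finite-interval inequality (Lemma 2), which together attain the exponent without logarithmic loss.

Section II defines the retained fraction, and Section III constructs the windows. Sections IV and V establish the lower and the upper bounds, respectively. Section VI derives the consequences for parameter estimation, and Section VII states the remaining limitations.

## II. Error System and Window Efficiency

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The norm in $L^2[0,1]$ is denoted by $\|\cdot\|_2$, the Euclidean or Frobenius norm by $\|\cdot\|$, and the distance to the nearest integer by $\langle\cdot\rangle$.

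As in [1], with measurement noise $w$ added, let
$$
\dot p=q,\qquad \dot q=f^o(x,u)+\theta^T\sigma(x,u)+\epsilon(x,u),\qquad y=p+w .
$$
Here $p(t),q(t)\in\mathbb R^n$, $x=(p,q)$, the functions $f^o$ and $\sigma$ are known, and $\theta\in\mathbb R^{d\times n}$ is unknown. Time is scaled so that data are recorded over $[0,1]$.

Given any state estimate $\hat x$, let $\hat\sigma(t)\triangleq\sigma(\hat x(t),u(t))$ and $\hat f^o(t)\triangleq f^o(\hat x(t),u(t))$. Both signals are assumed to be bounded and measurable. The approximation error and the effect of the state estimation error are collected in $\zeta\triangleq\ddot p-\hat f^o-\theta^T\hat\sigma$.

**Assumption 1.** The regressor is finitely exciting, i.e., $\int_0^1\hat\sigma\hat\sigma^T\,\mathrm dt\succ0$.

A *bank* is a list $W=\{(a_k,b_k)\}_{k=1}^K$ of pairs of positive window lengths with $a_k+b_k<1$. For $t\in[a_k+b_k,1]$, let
$$
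\mathcal I_kg(t)\triangleq\int_{t-b_k}^{t}\int_{\lambda-a_k}^{\lambda}g(\tau)\,\mathrm d\tau\,\mathrm d\lambda,
$$
$$
D_kg(t)\triangleq g(t)-g(t-a_k)-g(t-b_k)+g(t-a_k-b_k).
$$
Both are set to zero for $t<a_k+b_k$. Since $\mathcal I_k\ddot g=D_kg$, the computable signals $P_k\triangleq D_ky$, $\hat F_k\triangleq\mathcal I_k\hat f^o$, and $\hat G_k\triangleq\mathcal I_k\hat\sigma$ satisfy
$$
P_k=\hat F_k+\theta^T\hat G_k+\mathcal E_k,\qquad \mathcal E_k\triangleq D_kw+\mathcal I_k\zeta. \tag{1}
$$
The error system of [1] corresponds to $K=1$.

Let $\mathcal Y$ be the space of real functions in $L^2[0,1]$ that are orthogonal to $1$ and $t$. Let $\Sigma$ be the unique solution of $\ddot\Sigma=\hat\sigma$ with components in $\mathcal Y$, so that $\hat G_k=D_k\Sigma$. Define
$$
J\triangleq\int_0^1\Sigma\Sigma^T\,\mathrm dt,\qquad \bar{\mathscr G}\triangleq\frac1K\sum_{k=1}^K\int_0^1\hat G_k\hat G_k^T\,\mathrm dt .
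$$
Assumption 1 is equivalent to $J\succ0$.

The matrix $J$ measures the excitation in the complete position record. With $\hat\sigma$, $\hat f^o$, and $\zeta$ held fixed, changing a column of $\theta$ by $v$ changes the corresponding position by $v^T\Sigma$ plus an affine function. The affine function cannot be distinguished from a change in the unknown initial state.

**Definition 1.** The *efficiency* of the bank $W$ for the regressor $\hat\sigma$ is
$$
\rho\triangleq\min_{v\ne0}\frac{v^T\bar{\mathscr G}v}{16\,v^TJv}
=\min_{v\neq0}\frac{\sum_k\|D_k(v^T\Sigma)\|_2^2}{16K\,\|v^T\Sigma\|_2^2}.
$$

Since $\|D_kg\|_2\le4\|g\|_2$, the efficiency lies in $[0,1]$. It is invariant under invertible linear changes of the basis functions. Hence, it separates the loss caused by the windows from poor conditioning of the basis.

## III. Window Design

The operator $D_k$ multiplies $\mathrm e^{\mathrm i\omega t}$ by
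$$
m_k(\omega)\triangleq(1-\mathrm e^{-\mathrm i\omega a_k})(1-\mathrm e^{-\mathrm i\omega b_k}).
$$
The first pair is selected as $(h,h)$, which annihilates the frequencies $\omega_j\triangleq2\pi j/h$, $j\in\mathbb Z$. Each further pair is designed to detect one digit of $j$ in a mixed-radix expansion. At sensitivity $N^{-2}$, an equal pair handles a radix of $N$, whereas a Fibonacci pair handles a radix larger than $N^2$.

**Definition 2.** Let $0\le U\le K-1$, and let $A<N$ be consecutive terms of the sequence $1,2,3,5,8,\dots$ For $k=2,\dots,K$, let
$$
(A_k,B_k,Q_k)\triangleq\begin{cases}(A,\,N,\,A^2+N^2),&k\le U+1,\\(1,\,1,\,N),&k>U+1.\end{cases}
$$
Let $R_1\triangleq1$ and $R_k\triangleq Q_2\cdots Q_k$. The *ladder* with parameters $(K,U,N)$ is the bank
$$
(a_1,b_1)=(h,h),\qquad (a_k,b_k)=\frac{h}{R_k}(A_k,B_k),\quad k\ge2,
$$
where $1/h$ is uniformly distributed on $[8N,16N]$.

For example, the parameters $(3,2,5)$ give the pairs $(h,h)$, $\frac h{34}(3,5)$, and $\frac h{34^2}(3,5)$. A ladder has $U$ unequal pairs. With
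$$
L\triangleq K+\min\{U,K-1\}, \tag{2}
$$
it satisfies $R_K\ge N^{L-1}$.

**Lemma 1.** *For every ladder, $a_k+b_k\le2^{-k}N^{-2}$ for all $k\ge2$. Furthermore, for every integer $j\notin R_K\mathbb Z$, there is an index $k(j)\ge2$ such that $|m_{k(j)}(\omega_j)|\ge N^{-2}$.*

*Proof.* The first claim follows from $A_k\le B_k\le Q_k/N$, $R_{k-1}\ge2^{k-2}$, and $h\le1/(8N)$.

For the second claim, let $k$ be the first index such that $R_k\nmid j$. Then $j=R_{k-1}z$ with $Q_k\nmid z$. Since $|1-\mathrm e^{2\pi\mathrm is}|\ge4\langle s\rangle$,
$$
|m_k(\omega_j)|\ge16\,\langle zA_k/Q_k\rangle\,\langle zB_k/Q_k\rangle. \tag{3}
$$
For an equal pair, the right-hand side is at least $16N^{-2}$.

For a Fibonacci pair, write $Q=A^2+N^2$. Select $z_1\equiv zA$ and $z_2\equiv zN\pmod Q$ with $|z_1|,|z_2|\le Q/2$. These are not both zero, since $A$ and $N$ are coprime. The numbers
$$
\mu\triangleq(Az_1+Nz_2)/Q,\qquad \nu\triangleq(Az_2-Nz_1)/Q
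$$
are integers that satisfy $z_1=A\mu-N\nu$, $z_2=N\mu+A\nu$, and $0<\mu^2+\nu^2\le Q/2$. Cassini's identity $|N^2-AN-A^2|=1$ yields
$$
z_1z_2=AN(\mu^2-\mu\nu-\nu^2)\pm\mu\nu .
$$
The integer in parentheses is nonzero because $\sqrt5$ is irrational. In addition, $|\mu\nu|\le Q/4$, and $1/2\le A/N\le1$ implies $AN\ge2Q/5$. Hence $|z_1z_2|\ge3Q/20$. Since $Q\le2N^2$, the right-hand side of (3) is at least $12/(5Q)\ge N^{-2}$. ∎

## IV. Excitation Analysis

The bounds in Lemma 1 hold only at the frequencies $\omega_j$, and the operators $D_k$ are not Fourier multipliers on a finite interval. These difficulties are handled in three steps.

*Step 1:* The first pair is used to write an arbitrary function as $\alpha(t)+t\beta(t)$, with $\alpha$ and $\beta$ periodic, up to a controlled error.

*Step 2:* The other pairs are used to bound the Fourier coefficients of $\alpha$ and $\beta$ with indices outside $R_K\mathbb Z$. These pairs are short enough that division by $m_k(\omega_j)$ does not amplify the error from Step 1.

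*Step 3:* The remaining nonzero frequencies form a sparse random progression, which is shown to carry little energy on average.

**Lemma 2.** *There are absolute constants $C_1,C_2\ge1$ with the following property. For every ladder and every admissible value of $h$, there is a positive semidefinite quadratic form $\mathcal B_h$ such that, for all $g\in\mathcal Y$,*
$$
\|g\|_2^2\le C_1N^4\sum_{k=1}^K\|D_kg\|_2^2+\mathcal B_h(g), \tag{4}
$$
*and the expectation over $h$ satisfies*
$$
\mathbb E\,\mathcal B_h(g)\le C_2N^{-L}\|g\|_2^2. \tag{5}
$$

*Proof.* Let $\Delta^2\triangleq\sum_k\|D_kg\|_2^2$.

*Step 1:* Define $e(t)\triangleq\sum_{l\ge0}(l+1)D_1g(t-lh)$. Only the terms with $l\le1/h-2$ contribute on $[0,1]$, so
$$
\|e\|_2\le\tfrac12h^{-2}\|D_1g\|_2\le128N^2\Delta. \tag{6}
$$
Direct substitution gives $D_1e=D_1g$. Thus $g-e$ is affine along each progression $(t+h\mathbb Z)\cap[0,1]$, that is,
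$$
g(t)=\alpha(t)+t\beta(t)+e(t), \tag{7}
$$
where $\alpha=\sum_j\alpha_j\mathrm e^{\mathrm i\omega_jt}$ and $\beta=\sum_j\beta_j\mathrm e^{\mathrm i\omega_jt}$ are $h$-periodic and locally square integrable. Since $g$ is orthogonal to affine functions, and $[0,1]$ is covered by at most $2/h$ periods,
$$
\|g\|_2^2\le\|g-\alpha_0-t\beta_0\|_2^2\le C\|e\|_2^2+C\sum_{j\ne0}\left(|\alpha_j|^2+|\beta_j|^2\right). \tag{8}
$$

*Step 2:* Let $H\triangleq h\lfloor1/(8h)\rfloor\in[\frac1{16},\frac18]$ and $\phi(t)\triangleq H^{-1}\max\{1-|t|/H,0\}$. For $s\in[\frac18,\frac78]$ and $\psi\in L^2[0,1]$, define
$$
Z_j\psi(s)\triangleq\int_0^1\psi(t)\,\phi(t-s)\,\mathrm e^{-\mathrm i\omega_jt}\,\mathrm dt .
$$
Parseval's identity for the $h$-periodization of $\psi$, together with the Cauchy–Schwarz inequality, gives $\sum_j|\int_0^1\psi\,\mathrm e^{-\mathrm i\omega_jt}\mathrm dt|^2\le2\|\psi\|_2^2$. The function $\phi$ is bounded by $16$ and has Lipschitz constant at most $256$. Therefore,
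$$
\sum_j|Z_j\psi(s)|^2\le C\|\psi\|_2^2,\qquad
\sum_j|Z_j\psi(s)-Z_j\psi(s')|^2\le C|s-s'|^2\|\psi\|_2^2. \tag{9}
$$

The Fourier transform $\mathcal F\phi(\xi)=\left(\frac{\sin(H\xi/2)}{H\xi/2}\right)^2$ has a double zero at every $\omega_l$ with $l\ne0$, because $H/h$ is an integer (the Strang–Fix property). Hence, $\phi(t-s)$ and $t\phi(t-s)$ are orthogonal to $\mathrm e^{\mathrm i\omega_lt}$ for $l\neq0$. Their integrals are $1$ and $s$, respectively. From (7),
$$
Z_jg(s)=\alpha_j+s\beta_j+Z_je(s). \tag{10}
$$

Let $s\in\{\frac14,\frac34\}$ and $k\ge2$. Let $\sum^\pm_\tau$ denote summation over $\tau=0,a_k,b_k,a_k+b_k$ with the signs $+,-,-,+$. Since $a_k+b_k\le\frac18$, a change of variables gives
$$
Z_j(D_kg)(s)=\sum\nolimits^\pm_\tau\mathrm e^{-\mathrm i\omega_j\tau}Z_jg(s-\tau).
$$
Substitution of (10) yields
$$
Z_j(D_kg)(s)=m_k(\omega_j)Z_jg(s)-n_{kj}\beta_j+r_{kj}(s), \tag{11}
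$$
where
$$
n_{kj}\triangleq\sum\nolimits^\pm_\tau\tau\,\mathrm e^{-\mathrm i\omega_j\tau},\qquad
r_{kj}(s)\triangleq\sum\nolimits^\pm_\tau\mathrm e^{-\mathrm i\omega_j\tau}\big(Z_je(s-\tau)-Z_je(s)\big).
$$
Lemma 1, (6), and (9) imply
$$
|n_{kj}|\le2^{1-k}N^{-2},\qquad \sum_j|r_{kj}(s)|^2\le C4^{-k}\Delta^2. \tag{12}
$$

For $j\notin R_K\mathbb Z$, set $k=k(j)$ and $\gamma_j\triangleq n_{kj}/m_k(\omega_j)$. The number $\gamma_j$ does not depend on $s$, and $|\gamma_j|\le\frac12$. Combining (10) and (11),
$$
\alpha_j+(s-\gamma_j)\beta_j=\frac{Z_j(D_kg)(s)-r_{kj}(s)}{m_k(\omega_j)}-Z_je(s). \tag{13}
$$
By Lemma 1, (6), (9), and (12), the squared moduli of the right-hand side, summed over $j\notin R_K\mathbb Z$, are at most
$$
CN^4\sum_{k\ge2}\left(\|D_kg\|_2^2+4^{-k}\Delta^2\right)+C\|e\|_2^2\le CN^4\Delta^2 .
$$
Subtracting (13) at $s=\frac14$ from (13) at $s=\frac34$ bounds the coefficients $\beta_j$. Either equation then bounds the coefficients $\alpha_j$, so that
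$$
\sum_{j\notin R_K\mathbb Z}\left(|\alpha_j|^2+|\beta_j|^2\right)\le CN^4\Delta^2. \tag{14}
$$
If $K=1$, this sum is empty.

*Step 3:* Let $S\triangleq R_K\mathbb Z\setminus\{0\}$. Solving (10) at $s=\frac14$ and $s=\frac34$ for $\alpha_j$ and $\beta_j$, and using (9),
$$
\sum_{j\in S}\left(|\alpha_j|^2+|\beta_j|^2\right)\le C\|e\|_2^2+C\sum_{s\in\{1/4,\,3/4\}}\ \sum_{j\in S}|Z_jg(s)|^2. \tag{15}
$$
Let $\mathcal B_h(g)$ be a sufficiently large absolute multiple of the double sum in (15). Then (4) follows from (6), (8), (14), and (15).

To prove (5), extend $g$ by zero and let
$$
\Psi(\omega)\triangleq\int_{\mathbb R}\frac{|\mathcal Fg(\omega-\xi)|^2}{1+\xi^2}\,\mathrm d\xi .
$$
The function $\Psi$ does not depend on $h$, and $\int_{\mathbb R}\Psi=2\pi^2\|g\|_2^2$. The bound $|\mathcal F\phi(\xi)|\le C/(1+\xi^2)$ holds uniformly in $h$. Hence, the convolution theorem and the Cauchy–Schwarz inequality give $|Z_jg(s)|^2\le C\Psi(\omega_j)$.

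The frequencies $\omega_j$, $j\in S$, are the nonzero multiples of $\Omega\triangleq2\pi R_K/h$. The variable $\Omega$ is uniform on $[\Omega_0,2\Omega_0]$, where $\Omega_0=16\pi NR_K\ge N^L$. Therefore,
$$
\mathbb E\sum_{l\ne0}\Psi(l\Omega)=\frac1{\Omega_0}\int_{\mathbb R}\Psi(\omega)\sum_{\substack{l\ge1\\ \Omega_0\le|\omega|/l\le2\Omega_0}}\frac1l\ \mathrm d\omega\le\frac2{\Omega_0}\int_{\mathbb R}\Psi .
$$
The last inequality holds because an inner sum that starts at $l_0$ has at most $l_0+1$ terms. This proves (5). ∎

Since the exceptional term in (4) is a quadratic form, a trace bound controls it on the entire span of the regressor.

**Theorem 1.** *Let Assumption 1 hold, and let $W$ be a ladder whose scale $h$ is independent of $\hat\sigma$. Then, with probability at least $1-2C_2dN^{-L}$,*
$$
\rho\ge\frac1{32C_1KN^4}. \tag{16}
$$
*In particular, given $\eta\in(0,1)$, let $N$ be the smallest Fibonacci number such that $N^L\ge2C_2d/\eta$. Then $N\le C(d/\eta)^{1/L}$ and, with probability at least $1-\eta$,*
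$$
\rho\ge\frac cK\left(\frac\eta d\right)^{4/L}.
$$

*Proof.* By independence, $\hat\sigma$ can be treated as fixed. The components $g_1,\dots,g_d$ of $J^{-1/2}\Sigma$ are orthonormal elements of $\mathcal Y$. Every $g$ in their span satisfies $\mathcal B_h(g)\le\|g\|_2^2\sum_i\mathcal B_h(g_i)$.

By (5) and Markov's inequality, $\sum_i\mathcal B_h(g_i)\le\frac12$ with probability at least $1-2C_2dN^{-L}$. On this event, (4) yields $\sum_k\|D_kg\|_2^2\ge\|g\|_2^2/(2C_1N^4)$ on the whole span, which is (16).

The ratio of consecutive Fibonacci numbers is at most $2$. Hence, the stated choice satisfies $N\le2(2C_2d/\eta)^{1/L}\le4C_2(d/\eta)^{1/L}$. ∎

**Remark 1.** The independence requirement is compatible with the two-stack architecture of [1], where the observer is driven by the main stack while a transient stack is recorded. It suffices to draw a new $h$ at the start of each recording interval of prescribed length, and to use it only for the transient stack until that interval ends.

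When $K$ is at least logarithmic in $d$, independent pairs remove the factor $1/K$.

**Theorem 2.** *There are absolute constants $N_0$ and $c_1>0$ with the following property. Let Assumption 1 hold, and let $a_k=b_k=h_k$, where the variables $1/h_k$ are uniform on $[8N_0,16N_0]$ and are independent of each other and of $\hat\sigma$. Then $\rho\ge c_1/2$ with probability at least $1-d\,\mathrm e^{-c_1K/8}$.*

*Proof.* Let $N_0$ be the smallest Fibonacci number with $N_0\ge2C_2$. Each pair is a ladder with parameters $(1,0,N_0)$. Taking expectations in (4) gives $\mathbb E\|D_kg\|_2^2\ge16c_1\|g\|_2^2$ for all $g\in\mathcal Y$, where $c_1\triangleq1/(32C_1N_0^4)$. Hence, the independent matrices
$$
X_k\triangleq\frac1{16}J^{-1/2}\left(\int_0^1\hat G_k\hat G_k^T\,\mathrm dt\right)J^{-1/2}
$$
satisfy $0\preceq X_k\preceq I$ and $\mathbb EX_k\succeq c_1I$.

For independent symmetric $d\times d$ matrices with $0\preceq X_k\preceq I$, the matrix Chernoff inequality [16, Theorem 1.1] gives
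$$
\mathbb P\left\{\lambda_{\min}\Big(\sum_kX_k\Big)\le\frac\mu2\right\}\le d\,\mathrm e^{-\mu/8},\qquad \mu\triangleq\lambda_{\min}\Big(\sum_k\mathbb EX_k\Big).
$$
The claim follows from $\mu\ge c_1K$ and $\rho=\lambda_{\min}(\sum_kX_k)/K$. ∎

## V. Optimality Analysis

In the following, the exponent in Theorem 1 is shown to be optimal even if the windows are selected with full knowledge of the trajectory. The bank $W$ is now arbitrary, with $K$ pairs of which at most $U\le K$ are unequal, and $L$ is given by (2).

**Lemma 3.** *For every integer $N\ge1$, there is a frequency $\omega\in[2\pi,2\pi N^L]$ such that $|m_k(\omega)|\le4\pi^2N^{-2}$ for all $k$.*

*Proof.* Let $\tau^*<1$ be the longest window, and reorder the bank so that it belongs to the first pair. If $\tau^*\le1/N$, then $\omega=2\pi$ suffices, since $|m_k(\omega)|\le\omega^2a_kb_k$.

Otherwise, for $k\ge2$, let $\nu_k=N$ if $a_k=b_k$, and $\nu_k=N^2$ if $a_k\neq b_k$. Dirichlet's box principle provides an integer $j$ such that
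$$
1\le j\le\prod_{k\ge2}\nu_k\le N^{L-1},\qquad \langle ja_k/\tau^*\rangle\le1/\nu_k\quad\text{for all }k\ge2 .
$$
The frequency $\omega=2\pi j/\tau^*$ lies in the required interval. It satisfies $m_1(\omega)=0$ and $|1-\mathrm e^{-\mathrm i\omega a_k}|\le2\pi/\nu_k$ for $k\ge2$. Thus $|m_k(\omega)|$ is at most $4\pi^2N^{-2}$ for an equal pair, and at most $4\pi N^{-2}$ for an unequal pair. ∎

A single regressor approximates all these frequencies. It is generated, for example, by a polynomial input nonlinearity under a ramp input.

**Theorem 3.** *Let $\hat\sigma(t)=[1,t,\dots,t^{d-1}]^T$. For every bank $W$ as above, there is a vector $v$ such that*
$$
v^TJv=1,\qquad |v^T\hat G_k(t)|\le Cd^{-2/L}\quad\text{for all }k\text{ and }t. \tag{17}
$$
*Consequently, $\rho\le Cd^{-4/L}$.*

*Proof.* The functions $v^T\Sigma$ are exactly the polynomials in $\mathcal Y$ of degree at most $d+1$. The first component of $\Sigma$ is $\frac12(t^2-t+\frac16)$. It has squared norm $1/720$, and its image under $D_k$ is bounded by $a_kb_k$. This proves (17) for $d<18$.

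For $d\ge18$, apply Lemma 3 with $N=\lfloor(d/18)^{1/L}\rfloor\ge d^{1/L}/36$, so that $2\pi\le\omega\le\pi d/9$. Let $\Pi$ be the Taylor polynomial of degree $d+1$ of $E(t)\triangleq\mathrm e^{\mathrm i\omega(t-1/2)}$ about $t=\frac12$. On $[0,1]$,
$$
|E-\Pi|\le\frac{(\omega/2)^{d+2}}{(d+2)!}\le\left(\frac{\mathrm e\pi}{18}\right)^{d+2}\le2^{-d-2},
$$
and hence,
$$
|D_k\Pi|\le|m_k(\omega)|+2^{-d}\le41N^{-2}. \tag{18}
$$

Let $z=\omega/2\ge\pi$. The projection of $E$ onto the affine functions has squared norm
$$
\frac{\sin^2z}{z^2}+3\left(\frac{\sin z}{z^2}-\frac{\cos z}z\right)^2\le\frac4{z^2}+\frac3{z^4}\le\frac7{16}.
$$
Thus $E$ is at distance at least $3/4$ from the affine functions, and $\Pi$ is at distance at least $1/\sqrt2$. Either the real or the imaginary part of $\Pi$ is therefore at distance at least $1/2$. Removing its affine part and normalizing produces a function $v^T\Sigma$ of unit norm with $|v^T\hat G_k|\le82N^{-2}$, which proves (17). ∎

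Theorems 1–3 combine to answer the question in Section I.

**Corollary 1.** *Let $\rho^*(d,K,U)\triangleq\inf_{\hat\sigma}\sup_W\rho$, where $\hat\sigma$ ranges over the $d$-dimensional regressors that satisfy Assumption 1, and $W$ ranges over the banks of $K$ pairs of which at most $U$ are unequal. Then*
$$
\frac cK\,d^{-4/L}\le\rho^*(d,K,U)\le C\,d^{-4/L}. \tag{19}
$$
*Here $L=2K-1$ for unrestricted banks and $L=K$ for banks of equal pairs. Furthermore, $\rho^*\ge c$ whenever $K\ge C\ln(2d)$, whereas $\rho^*\ge r>0$ requires $2K-1\ge4\ln d/\ln(C/r)$.*

*Proof.* The bounds in (19) follow from Theorem 3 and from Theorem 1, applied with $\eta=\frac12$ and $\min\{U,K-1\}$ unequal pairs. The sufficient condition on $K$ follows from Theorem 2. The necessary condition follows from the upper bound in (19) and $L\le2K-1$. ∎

**Remark 2.** A design that does not know the trajectory must be randomized, even for $d=1$. Given a fixed bank, apply Lemma 3 with an arbitrarily large $N$. The second derivative of the real or the imaginary part of $E$ is then a sinusoidal regressor with $\rho\le CN^{-4}$.

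**Remark 3.** For $K=1$, $d\ge18$, and the polynomial regressor, the first component of $\Sigma$ gives $\rho\le45a_1^2b_1^2$. If $\max\{a_1,b_1\}\ge18/d$, then the first inequality in (18), with $\omega=2\pi/\max\{a_1,b_1\}$, gives $\rho\le4^{-d}$. Hence, for this regressor, the scheme of [1] attains the order $d^{-4}$ only if both windows are of order $1/d$.

## VI. Parameter Estimation

A history stack is specified by $M$ indices $k_i$ and times $t_i\in[a_{k_i}+b_{k_i},1]$. The corresponding values of the signals in (1) are denoted by $P^i$, $\hat F^i$, $\hat G^i$, and $\mathcal E^i$, and $\mathscr G\triangleq\sum_i\hat G^i\hat G^{iT}$. The stack is called *separated* if no two of the values $P^i$ use the measurement $y$ at a common instant.

The update laws of [1] are
$$
\dot{\hat\theta}=k_\theta\Gamma\sum_{i=1}^M\hat G^i\big(P^i-\hat F^i-\hat\theta^T\hat G^i\big)^T,\qquad
\dot\Gamma=\beta_1\Gamma-k_\theta\Gamma\mathscr G\Gamma, \tag{20}
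$$
where $k_\theta,\beta_1>0$ are gains and $\Gamma$ is initially positive definite. Let $\|w(t)\|\le\bar w$ and $\|\zeta(t)\|\le\bar\zeta$ on $[0,1]$.

**Theorem 4.** *Let $W$ be a ladder for which (16) holds, and let $M\ge4d$. There is a separated stack of $M$ entries, which can be selected from the signals $\hat G_k$ once the recording is complete, such that $\mathscr G\succeq4M\rho J$. With this stack held fixed, the estimate in (20) converges exponentially to a limit $\theta^*$ that satisfies*
$$
\|J^{1/2}(\theta^*-\theta)\|\le C\sqrt K\left(N^2\bar w+\bar\zeta\right). \tag{21}
$$
*For the choice of $N$ in Theorem 1, $N^2\le C(d/\eta)^{2/L}$.*

*Proof.* The stack is selected using the lower barrier argument of [17]. Let $X\triangleq\bar{\mathscr G}^{-1/2}\hat G_k(t)$, with $(k,t)$ uniform on $\{1,\dots,K\}\times[0,1]$, so that $\mathbb EXX^T=I$.

Suppose that a symmetric matrix $V\succ lI$ satisfies $\operatorname{tr}Y_0\le1$, where $Y_0\triangleq(V-lI)^{-1}$. Then $Y\triangleq(V-(l+\frac12)I)^{-1}\succ0$ and $Y-Y_0=\frac12YY_0$. Let $\delta\triangleq\operatorname{tr}(Y-Y_0)>0$. The Cauchy–Schwarz inequality gives $4\delta^2\le\operatorname{tr}(Y^2Y_0)\operatorname{tr}Y_0$, and hence,
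$$
\operatorname{tr}Y^2=2\delta+\tfrac12\operatorname{tr}(Y^2Y_0)\ge2\delta+2\delta^2\ge\delta(1+\operatorname{tr}Y).
$$
By averaging, some value $\chi$ of $X$, necessarily nonzero, satisfies $\chi^TY^2\chi\ge\delta(1+\chi^TY\chi)$. The Sherman–Morrison formula then gives
$$
\operatorname{tr}\big(V+\chi\chi^T-(l+\tfrac12)I\big)^{-1}\le\operatorname{tr}Y-\delta\le1 .
$$
Starting from $V=0$ and $l=-d$, $M$ such steps produce $V\succ(M/2-d)I\succeq\frac M4I$. That is, $\mathscr G\succ\frac M4\bar{\mathscr G}\succeq4M\rho J$. Since the first inequality is strict and $\hat G_k$ is continuous on $[a_k+b_k,1]$, a small perturbation of the times makes the stack separated and preserves the bound.

Let $\theta^*\triangleq\mathscr G^{-1}\sum_i\hat G^i(P^i-\hat F^i)^T$. From (20),
$$
\tfrac{\mathrm d}{\mathrm dt}\Gamma^{-1}=-\beta_1\Gamma^{-1}+k_\theta\mathscr G,\qquad
\tfrac{\mathrm d}{\mathrm dt}\big[\Gamma^{-1}(\hat\theta-\theta^*)\big]=-\beta_1\Gamma^{-1}(\hat\theta-\theta^*).
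$$
The first equation shows that $\Gamma$ is bounded, and the second then yields exponential convergence.

Since least squares is an orthogonal projection, (1) implies
$$
4M\rho\,\|J^{1/2}(\theta^*-\theta)\|^2\le\sum_i\|(\theta^*-\theta)^T\hat G^i\|^2\le\sum_i\|\mathcal E^i\|^2 .
$$
Every pair in the ladder satisfies $a_kb_k\le N^{-2}$, so $\|\mathcal E^i\|\le4\bar w+N^{-2}\bar\zeta$. The bound in (21) now follows from (16). ∎

In (21), the observer and approximation errors enter with a gain independent of $d$, and only the position noise is amplified. For fixed $K$ and $\eta$, neither term can be improved in order using separated stacks.

**Theorem 5.** *Consider the scalar system $\ddot p=\theta^T[1,u,\dots,u^{d-1}]^T+\zeta$ with $u(t)=t$. Fix a bank of $K$ pairs of which at most $U$ are unequal, and fix the indices and times of a separated stack of any size. Then every estimate $\hat\theta$ computed from the stack alone satisfies*
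$$
\sup\|J^{1/2}(\hat\theta-\theta)\|\ge c\left(d^{2/L}\bar w+\bar\zeta\right),
$$
*where the supremum is over $\theta\in\mathbb R^d$, $|w|\le\bar w$, and $|\zeta|\le\bar\zeta$.*

*Proof.* Take $v$ and $C$ from (17), and let $\lambda\triangleq d^{2/L}\bar w/C$. Since the stack is separated, there is a continuous signal $w$ with $|w|\le\bar w$ that equals $-\lambda v^T\hat G^i$ at each $t_i$ and vanishes at the other instants used by the stack. With $\zeta=0$, the parameter $\theta+\lambda v$ under this noise generates the same stack as the parameter $\theta$ without noise. In one of these two cases, the error is at least $\lambda/2$.

Similarly, the disturbance $\zeta\equiv\bar\zeta$ cannot be distinguished from an increase of the first component of $\theta$ by $\bar\zeta$. Since $J_{11}=1/720$, the worst-case error is also at least $\bar\zeta/(2\sqrt{720})$. Averaging the two bounds proves the claim. ∎

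## VII. Conclusion

This paper determines, for each fixed number $K$ of window pairs, the order of the worst-case fraction of excitation that survives double integration. The order $d^{-4/(2K-1)}$ is attained by a randomly scaled ladder of Fibonacci pairs. A logarithmic number of pairs is necessary and sufficient for a fraction independent of $d$.

The two sides of (19) differ by a factor of order $K$, so the exact order remains open when $K$ grows more slowly than $\log d$. The absolute constants are not optimized, and measurements are assumed to be available in continuous time. Theorem 4 treats one recording interval with offline data selection. It does not analyze the greedy selection rule of [1] or stability under repeated purging. Theorem 5 does not cover stacks whose entries share measurements, where an estimator may exploit the correlation between errors. The Fibonacci construction is specific to two windows per entry, and the optimal exponent for higher-order systems is not determined here.
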